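# Sensitivity Bounds Independent of the Number of Objectives in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

## Preface

We study jointly convex vector optimization problems with $m$ parameters and $p$ objectives, assuming closed upper images and nonempty efficient sets. For the componentwise order, and on any bounded open set with closure inside the open parameter domain, we construct a continuous choice of efficient values along which the mean-square gradient of each objective is bounded in terms of that objective's own range. The constant depends neither on $p$ nor on the problem. For $m\ge2$ no such bound holds for any power above two, and for $m\ge3$ this already fails for linear programs. The construction solves a Dirichlet problem for the perturbation map. Its solution is subharmonic with respect to any prescribed dilation of the ordering cone. The cone itself may be used when the perturbation map is upper semicontinuous.

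## Contents

1. Introduction
2. Standing assumption and preliminary results
3. The Dirichlet problem for the perturbation map
4. Mean-square sensitivity of the perturbation map
5. Optimality of the exponent
6. Conclusion

References

## 1. Introduction

Let $P\subset R^p$ be a pointed closed convex cone, and write $y'\le_P y$ if $y-y'\in P$. Our subject is the problem

$$P\text{-minimize } f(x,u)\quad\text{subject to } x\in X(u)\subset R^n, \tag{1.1}$$

with parameter $u\in R^m$. Its feasible image, upper image and perturbation map are

$$Y(u)=f(X(u),u),\qquad Z(u)=Y(u)+P,\qquad W(u)=\operatorname{Min}_P Y(u)=\operatorname{Min}_P Z(u).$$

Here $\operatorname{Min}_P$ denotes the set of $\le_P$-minimal, or efficient, points. A map $y$ with $y(u)\in W(u)$ for all $u$ in its domain is an *efficient selection*.

For a jointly convex scalar problem, the optimal value is a convex function of $u$. This gives an a priori sensitivity estimate: its range on a ball bounds its slope on a smaller ball, whatever the data are.

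Tanino [14] asked how far convexity governs the behavior of $W$ in the vector case. He proved lower semicontinuity under mild conditions, upper semicontinuity when weakly efficient points are efficient, and a formula for the contingent derivative at normally minimal points. Later work includes further derivative formulas [13], coderivative formulas [1], Hölder estimates in terms of containment rates [3], and second-order formulas under uniform Henig efficiency [2]. Continuous choices of perturbed minimizers are obtained in [6]. None of these results bounds the sensitivity of an objective by its range alone.

We ask whether the a priori estimate survives. Can an efficient value be chosen at each parameter so that *every* objective has a sensitivity controlled by *its own* range? The bound should not deteriorate with $p$, since there may be one objective for each agent or scenario.

Under assumption (A) below, the answer is yes in mean square. Let $P=R^p_+$, let $\Omega$ be a bounded open set with closure in the open parameter domain, and let $R_i$ be the oscillation of the $i$th coordinate on $\bigcup_{u\in\Omega}W(u)$. Theorem 4.1 gives a continuous efficient selection such that

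$$\int_\Omega\varphi^2|\nabla y_i|^2\le R_i^2\int_\Omega|\nabla\varphi|^2\qquad(i=1,\dots,p) \tag{1.2}$$

for all Lipschitz $\varphi$ with compact support in $\Omega$. No smoothness, strict convexity or bound on trade-offs is assumed.

The square cannot be improved. Theorem 5.3 shows that an interior $L^q$ bound on the gradients, uniform in $p$, exists if and only if $q\le2$ or $m=1$. For $m\ge3$ there are linear programs, with all objectives in $[0,1]$, in which every efficient selection has a component with Lipschitz constant at least $c\,p^{1-2/m}$.

The reason for (1.2) is that part of the convexity of the scalar value function persists. An efficient selection with convex components need not exist. But one with subharmonic components does, after an arbitrarily small mixing of the objectives, and its efficient boundary values can be prescribed (Section 3).

Several tools have earlier sources. Retractions onto efficient sets are in the tradition of Peleg [12] and Luc [10], and the auxiliary order used here is of Brøndsted–Ekeland type. Our fixed point equation, which averages and then improves, resembles the equation for stationary payoffs in stochastic bargaining [11]. The compactness argument follows Bourgain, Brezis and Mironescu [4]. The periodic example in Section 5 uses the critical scaling of Cioranescu and Murat [5].

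## 2. Standing assumption and preliminary results

Norms of vectors are Euclidean, $B_s$ is the open ball of radius $s$ about the origin, and $P^*=\{\mu:\langle\mu,d\rangle\ge0\text{ for all }d\in P\}$. As in [14], upper semicontinuity of a set-valued map means that its graph is relatively closed. Lower semicontinuity means that, whenever $u^k\to u$, each point of the value at $u$ is a limit of points of the values at $u^k$.

**Assumption (A).** There is an open convex set $U\subset R^m$ such that:

1. $\{(u,y):u\in U,\ y\in Z(u)\}$ is convex;
2. $Z(u)$ is closed and $W(u)\ne\emptyset$ for every $u\in U$.

This is assumed throughout. It holds, for instance, if $X$ has a convex graph and nonempty compact values on $U$, and $f$ is $P$-convex on $R^n\times R^m$ [14, Lemma 2.1 and Proposition 2.1]. The first lemma adapts arguments of [14].

**Lemma 2.1.**

1. The function $\rho(u,y)=\operatorname{dist}(y,Z(u))$ is convex and continuous on $U\times R^p$. Hence $Z$ is upper and lower semicontinuous on $U$.
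2. If $K\subset U$ is compact and $H\subset R^p$ is bounded, then $\bigcup_{u\in K}\bigl(Z(u)\cap(H-P)\bigr)$ is bounded.

*(Proof).* By (A), $\rho$ is finite and convex on an open set, and its zero set is the graph of $Z$. This gives (1).

If (2) fails, there are $u^k\to u\in K$ and $y^k\in Z(u^k)$ with $|y^k|\to\infty$ and $y^k/|y^k|\to d\in-P$. Take $\hat y\in W(u)$ and $t_k=1/|y^k|$. For large $k$ the points $(1-t_k)(u,\hat y)+t_k(u^k,y^k)$ belong to the graph of $Z$, and they converge to $(u,\hat y+d)$. Since $d\neq 0$, this contradicts the efficiency of $\hat y$. ∎

**Definition 2.1.** A *dilation* of $P$ is a pointed closed convex cone $Q$ with $P\setminus\{0\}\subset\operatorname{int}Q$. For a closed convex cone $Q$, a continuous map $y$ is *$Q$-subharmonic* if $\langle\mu,y\rangle$ is subharmonic for every $\mu\in Q^*$.

If $K\subset\operatorname{int}P^*$ is compact and has interior points, then

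$$Q_K=\{d:\langle\mu,d\rangle\ge0\text{ for all }\mu\in K\}$$

is a dilation, and $K\subset Q_K^*$.

Let $\Omega\subset R^m$ be open, and let $\chi_k$ be the uniform probability density on $B_{1/k}$.

**Definition 2.2.** A uniformly bounded sequence of continuous functions $z_k:\Omega\to R$ is a *submean sequence* if, on each compact subset of $\Omega$, we have $z_k\le z_k*\chi_k$ for all large $k$.

**Lemma 2.2.** A submean sequence is relatively compact in $L^2_{loc}(\Omega)$. Each cluster point $z$ belongs to $W^{1,2}_{loc}(\Omega)$ and satisfies $\Delta z\ge0$ in the sense of distributions.

*(Proof).* Adding a constant, we may assume $z_k\ge0$. Let $0\le\varphi\in C_c^\infty(\Omega)$. Taylor's formula gives

$$k^2(\varphi*\chi_k-\varphi)\to c_m\Delta\varphi\quad\text{uniformly},\qquad c_m>0. \tag{2.1}$$

On the support of $\varphi$, for large $k$,

$$D_k(u):=\int\bigl(z_k(u+v)-z_k(u)\bigr)^2\chi_k(v)\,dv\le(z_k^2*\chi_k)(u)-z_k(u)^2,$$

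because the right side exceeds the left by $2z_k(z_k*\chi_k-z_k)$. Therefore

$$\int\varphi D_k\le\int z_k^2(\varphi*\chi_k-\varphi)=O(k^{-2}).$$

Let $\theta_k$ be a standard mollifier supported in $B_{1/k}$. Since $\theta_k\le C\chi_k$, $|\nabla\theta_k|\le Ck\chi_k$ and $\int\nabla\theta_k=0$, we have

$$|z_k*\theta_k-z_k|^2+k^{-2}|\nabla(z_k*\theta_k)|^2\le C'D_k .$$

Thus $z_k*\theta_k$ is locally bounded in $W^{1,2}$, and $z_k*\theta_k-z_k\to0$ in $L^2_{loc}$. Rellich's theorem gives the compactness, and the cluster points lie in $W^{1,2}_{loc}$. Finally, $\int z_k(\varphi*\chi_k-\varphi)\ge0$ and (2.1) give $\int z\Delta\varphi\ge0$. ∎

We recall a classical fact [9, Theorem 9.3]. If $z$ is bounded and $\Delta z\ge0$, then its means over balls centered at $u$ converge, as the radius tends to zero, at every $u$. The limit $z^*$ is upper semicontinuous and subharmonic, and it equals $z$ almost everywhere. It follows that every $u$ is a Lebesgue point of $z^*$. Indeed, the means of $(z-z^*(u))^+$ tend to zero by upper semicontinuity, and $|a|=2a^+-a$.

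Bounded subharmonic functions can be discontinuous. The next lemma shows that minimality excludes this.

**Lemma 2.3.** Let $\Gamma$ be an upper semicontinuous set-valued map from $\Omega$ to $R^p$. Let $\mathcal F$ be a family of continuous functions on $R^p$ containing $p$ independent linear functionals. Suppose that:

1. if $y,y'\in\Gamma(u)$ and $F(y')\le F(y)$ for all $F\in\mathcal F$, then $y'=y$;
2. there are continuous selections $y^k$ of $\Gamma$ such that $F\circ y^k$ is a submean sequence for each $F\in\mathcal F$.

Then $\Gamma$ has a continuous selection $y\in W^{1,2}_{loc}$ such that $F\circ y$ is subharmonic for each $F\in\mathcal F$.

*(Proof).* Apply Lemma 2.2 to the $p$ linear functionals. A subsequence of $y^k$ converges almost everywhere to a bounded map $\tilde y\in W^{1,2}_{loc}$. We have $\tilde y(u)\in\Gamma(u)$ almost everywhere, and $\Delta(F\circ\tilde y)\ge0$ for all $F\in\mathcal F$.

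By the fact just recalled, $\tilde y$ has a Lebesgue value $y(u)$ at every $u$. In particular, $(u,y(u))$ is a limit of points $(v,\tilde y(v))$ of the graph of $\Gamma$, so $y(u)\in\Gamma(u)$. The means of $F\circ\tilde y$ about $u$ converge to $F(y(u))$. Hence $F\circ y$ is upper semicontinuous and subharmonic.

Suppose that $u^l\to u$ and $y(u^l)\to y'$. Then $y'\in\Gamma(u)$ and $F(y')\le F(y(u))$ for all $F\in\mathcal F$, so $y'=y(u)$. Since $y$ is bounded, it is continuous. ∎

## 3. The Dirichlet problem for the perturbation map

In this section $\Omega$ is a bounded open set with $\overline\Omega\subset U$. We fix a continuous map $h:\overline\Omega\to R^p$ that is harmonic in $\Omega$ and satisfies $h(b)\in Z(b)$ for $b\in\partial\Omega$. If $\Omega$ is regular for the classical Dirichlet problem, for example convex, then the boundary values of $h$ can be any continuous selection of $Z$. Put

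$$C(u)=Z(u)\cap(h(u)-P),\qquad u\in\overline\Omega .$$

The graph of $C$ need not be convex, but it has the following properties.

**Lemma 3.1.**

1. $C$ has convex values and a compact graph, and $h(u)\in C(u)$.
2. The mean of a continuous selection of $C$ over a closed ball in $\Omega$ with center $u$ belongs to $C(u)$.
3. $C$ is lower semicontinuous on $\Omega$.

*(Proof).* (1) By Jensen's inequality, $\rho(u,h(u))$ is subharmonic. It is nonnegative and vanishes on $\partial\Omega$, so it vanishes everywhere. The rest follows from Lemma 2.1.

(2) Let $\bar y$ be the mean of the selection $y$. Then $(u,\bar y)$ is the mean of the points $(v,y(v))$, so it lies in the graph of $Z$. Also $h(u)-\bar y$ is the mean of $h-y$, so it lies in $P$.

(3) Let $y\in C(u)$ and $0<\theta<1$. Fix a closed ball in $\Omega$ centered at $u$, and let $\omega_{u'}$ be the harmonic measure on its boundary seen from $u'$. The Poisson formula shows that, for $u'$ near $u$,

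$$\omega_{u'}=(1-\theta)\omega_u+\theta\nu$$

with a probability measure $\nu$. The point $(\bar u,\bar h)=\int(v,h(v))\,d\nu(v)$ lies in the graph of $Z$, and

$$(u',h(u'))=(1-\theta)(u,h(u))+\theta(\bar u,\bar h).$$

Consequently the point

$$(1-\theta)y+\theta\bar h=h(u')+(1-\theta)(y-h(u))$$

belongs both to $Z(u')$ and to $h(u')-P$. Thus $\limsup_{u'\to u}\operatorname{dist}(y,C(u'))\le\theta|y-h(u)|$, and $\theta$ is arbitrary. ∎

Since the graph of $W$ need not be closed, we pass to a slightly larger order relation whose minimal points do form a closed set. Choose a basis $\mu^1,\dots,\mu^p$ of $R^p$ contained in $P^*$. The function $\psi(y)=\sum_l\exp\langle\mu^l,y\rangle$ is strictly convex and nondecreasing for $\le_P$. Let $\Lambda=\{\mu\in P^*:|\mu|\le1\}$. For $\varepsilon>0$ define

$$\psi_\mu(y)=\langle\mu,y\rangle+\varepsilon\psi(y),\qquad y\preceq z\iff\psi_\mu(y)\le\psi_\mu(z)\ \text{ for all }\mu\in\Lambda .$$

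This relation is transitive, and $y\le_Pz$ implies $y\preceq z$. Taking $\mu=0$ shows that $y\preceq z$ implies $\psi(y)\le\psi(z)$. Let $\Gamma(u)$ be the set of $z\in C(u)$ such that no other $y\in C(u)$ satisfies $y\preceq z$.

**Lemma 3.2.** Let $Q$ be a dilation of $P$, and let $\varepsilon$ be sufficiently small. Then $\Gamma(u)\subset W(u)$, and $\Gamma$ is upper semicontinuous on $\Omega$. Moreover, there is a continuous map $r$ on $\{(u,z):u\in\Omega,\ z\in C(u)\}$ such that

$$r(u,z)\in\Gamma(u),\qquad r(u,z)\preceq z,\qquad z-r(u,z)\in Q. \tag{3.1}$$

*(Proof).* If $z\in\Gamma(u)$, $y\in Z(u)$ and $y\le_Pz$, then $y\in C(u)$ and $y\preceq z$, so $y=z$. Hence $\Gamma(u)\subset W(u)$.

Let $r(u,z)$ be the unique minimizer of $\psi$ on the nonempty compact convex set

$$L(u,z)=\{y\in C(u):y\preceq z\}.$$

By transitivity and uniqueness, $r(u,z)\in\Gamma(u)$. Also $r(u,z)=z$ exactly when $z\in\Gamma(u)$.

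To prove continuity, let $(u^k,z^k)\to(u,z)$ and $r(u^k,z^k)\to y'$. Then $y'\in L(u,z)$. Write $\hat y=r(u,z)$. If $\hat y=z$, then $L(u,z)=\{z\}$ and $y'=\hat y$. Otherwise put $y_\theta=(1-\theta)\hat y+\theta z$ with $0<\theta<1$. Strict convexity of $\psi$ gives $\gamma>0$ such that

$$\psi_\mu(y_\theta)\le\psi_\mu(z)-\gamma\quad\text{for all }\mu\in\Lambda .$$

By Lemma 3.1(3), $y_\theta$ is a limit of points of $C(u^k)$. These belong to $L(u^k,z^k)$ for large $k$, so $\psi(y')\le\psi(y_\theta)$. Letting $\theta\to0$ gives $y'=\hat y$. Thus $r$ is continuous. The graph of $\Gamma$ is the set where $r(u,z)=z$, so it is relatively closed.

It remains to prove the last relation in (3.1). The unit vectors outside $\operatorname{int}Q$ form a compact set disjoint from $P$. Hence there is $c>0$ such that $\min_{\mu\in\Lambda}\langle\mu,d\rangle\le-c|d|$ for all $d\notin Q$. Let $\ell$ be a Lipschitz constant of $\psi$ on a ball containing all values of $C$. For $y\preceq z$ in this ball,

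$$\langle\mu,z-y\rangle\ge-\varepsilon\ell|z-y|\quad\text{for all }\mu\in\Lambda .$$

So $z-y\in Q$ as soon as $\varepsilon\ell<c$. ∎

**Theorem 3.1.** Let $\Omega$ and $h$ be as above. For every dilation $Q$ of $P$ there is a continuous map $y\in W^{1,2}_{loc}(\Omega;R^p)$ such that:

1. $y(u)\in W(u)$ and $y(u)\le_Ph(u)$ for every $u\in\Omega$;
2. $y$ is $Q$-subharmonic;
3. $y(u)\to h(b)$ as $u\to b$, at every $b\in\partial\Omega$ with $h(b)\in W(b)$.

*(Proof).* Let $\mathcal S$ be the set of continuous selections of $C$ on $\Omega$. It is a nonempty closed convex subset of the space of continuous maps with the topology of locally uniform convergence. For $y\in\mathcal S$, let $A_ky(u)$ be the mean of $y$ over the ball with center $u$ and radius

$$\min\{1/k,\ \tfrac12\operatorname{dist}(u,\partial\Omega)\}.$$

The radius is positive and continuous in $u$, and $\mathcal S$ is uniformly bounded. Hence, for fixed $k$, the maps $A_ky$ are locally equicontinuous. By Lemma 3.1(2) and the Arzelà–Ascoli theorem, $A_k$ is a continuous map of $\mathcal S$ into a compact subset of $\mathcal S$.

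The map $y\mapsto r(\cdot,y(\cdot))$ also sends $\mathcal S$ continuously into itself, because $r$ is uniformly continuous over compact subsets of $\Omega$. The Schauder–Tychonoff theorem therefore gives $y^k\in\mathcal S$ with

$$y^k(u)=r\bigl(u,A_ky^k(u)\bigr)\qquad(u\in\Omega). \tag{3.2}$$

Let $\mathcal F$ consist of the functions $\psi_\mu$ with $\mu\in\Lambda$, together with the linear functionals in $Q^*$. For $F\in\mathcal F$, relations (3.1), (3.2) and Jensen's inequality give

$$F(y^k(u))\le F(A_ky^k(u))\le A_k(F\circ y^k)(u).$$

On a compact subset of $\Omega$ the radius equals $1/k$ for large $k$, so $F\circ y^k$ is a submean sequence. Since $Q$ is pointed, $Q^*$ contains a basis. Condition (1) of Lemma 2.3 holds by the definition of $\Gamma$. That lemma now gives a continuous $Q$-subharmonic selection $y\in W^{1,2}_{loc}$ of $\Gamma$, proving (1) and (2).

If $h(b)\in W(b)$, then $C(b)=\{h(b)\}$. Compactness of the graph of $C$ gives (3). ∎

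**Theorem 3.2.** If $W$ is upper semicontinuous on $\Omega$, then the conclusions of Theorem 3.1 also hold with $Q=P$.

*(Proof).* Exhaust $\operatorname{int}P^*$ by an increasing sequence of compact sets $K_k$ with interior points. Let $y^k$ be given by Theorem 3.1 for $Q_{K_k}$. For each $\mu\in\operatorname{int}P^*$, the function $\langle\mu,y^k\rangle$ is subharmonic for large $k$.

Apply Lemma 2.3 to the map $u\mapsto W(u)\cap C(u)$ and the family $\mathcal F=\operatorname{int}P^*$. Its first condition holds by efficiency. We obtain a continuous selection $y\in W^{1,2}_{loc}$ for which $\langle\mu,y\rangle$ is subharmonic for $\mu\in\operatorname{int}P^*$, and hence for $\mu\in P^*$. The boundary values follow as before. ∎

**Remark 3.1.** The hypothesis of Theorem 3.2 holds if $P$ has interior points and all weakly efficient points of each $Z(u)$ are efficient; apply [14, Theorem 3.1] to $Z$. It also holds for linear problems with polyhedral $P$. In that case $(u,z)\mapsto Z(u)\cap(z-P)$ is Lipschitz on its domain by Hoffman's error bound, so the property of being a singleton passes to limits.

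**Remark 3.2.** Subharmonicity in Theorem 3.2 cannot be replaced by convexity. Take $P=R^2_+$, $U=(-1,1)^2$, $f(x,u)=(x,-x)$, and the familiar tetrahedron

$$X(u)=\{x:\ |u_1+u_2|-1\le x\le1-|u_1-u_2|\}.$$

If both components of a selection are convex, then $x(u)$ is affine. But its limits are $1$ at two opposite corners of $U$ and $-1$ at the other two, which is impossible. The harmonic choice $x(u)=u_1u_2$ is feasible and efficient.

## 4. Mean-square sensitivity of the perturbation map

We need the following form of the classical Caccioppoli inequality. Here $\|\cdot\|_2$ is the norm of $L^2(\Omega)$, and $\varphi$ is any Lipschitz function with compact support in $\Omega$.

**Lemma 4.1.** If $z\in W^{1,2}_{loc}(\Omega)$ is subharmonic and takes its values in an interval of length $R$, then $\|\varphi\nabla z\|_2\le\frac{2R}{\pi}\|\nabla\varphi\|_2$.

*(Proof).* We may assume $0\le z\le R$ and $R>0$. Let $0<\kappa<\pi/(2R)$ and $t=\tan(\kappa z)$. Testing $\Delta z\ge0$ with $\varphi^2t$ gives

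$$0\ge\int\Bigl(\kappa\varphi^2(1+t^2)|\nabla z|^2+2\varphi t\langle\nabla z,\nabla\varphi\rangle\Bigr)\ge\int\Bigl(\kappa\varphi^2|\nabla z|^2-\kappa^{-1}|\nabla\varphi|^2\Bigr).$$

Let $\kappa\to\pi/(2R)$. ∎

**Theorem 4.1.** Let $\Omega$ be bounded and open with $\overline\Omega\subset U$. Let $R(\mu)\in[0,\infty]$ be the oscillation of $\langle\mu,\cdot\rangle$ on $\bigcup_{u\in\Omega}W(u)$. For every $\eta>0$ there is a continuous efficient selection $y\in W^{1,2}_{loc}(\Omega;R^p)$ such that, for all $\varphi$ and all $\mu\in P^*$ with $|\mu|\le1$,

$$\|\varphi\nabla\langle\mu,y\rangle\|_2\le\Bigl(\frac2\pi R(\mu)+\eta\Bigr)\|\nabla\varphi\|_2 . \tag{4.1}$$

If $P=R^p_+$, the selection can be chosen to satisfy (1.2).

*(Proof).* The convex hull $\Omega'$ of $\Omega$ is bounded and open, with closure in $U$. By Lemma 2.1, the point of $Z(b)$ nearest to the origin depends continuously on $b\in\partial\Omega'$. Let $h$ be the harmonic extension of these boundary values.

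Fix $\mu^0\in\operatorname{int}P^*$ and $\delta>0$. Apply Theorem 3.1 on $\Omega'$ with $Q=Q_K$, where $K=\Lambda+\delta\mu^0$. The functions

$$\langle\mu+\delta\mu^0,y\rangle\quad(\mu\in\Lambda)\qquad\text{and}\qquad\langle\mu^0,y\rangle \tag{4.2}$$

are then subharmonic. Since $y$ is a selection of $C$, the oscillation of $\langle\mu^0,y\rangle$ is at most a number $N$ independent of $\delta$. Lemma 4.1 on $\Omega$ and the triangle inequality give

$$\|\varphi\nabla\langle\mu,y\rangle\|_2\le\frac2\pi\bigl(R(\mu)+2\delta N\bigr)\|\nabla\varphi\|_2 .$$

For small $\delta$ this is (4.1).

For $P=R^p_+$, choose $\eta\le(1-2/\pi)R_i$ for all $i$ with $R_i>0$. If $R_i=0$, then $y_i$ is constant. This proves (1.2). ∎

**Remark 4.1.** The gradients in Theorem 4.1 are sensitivities in the sense of [14]. At almost every $u$ the map $y$ is approximately differentiable, that is, differentiable along a set of density one at $u$. Such a set approaches $u$ from every direction. Hence the contingent derivative satisfies

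$$\nabla y(u)\,d\in DW(u,y(u))(d)\quad\text{for all }d\in R^m .$$

Thus (1.2) bounds each row of a linear selection of $DW$.

## 5. Optimality of the exponent

From now on $P=R^p_+$. Call a problem *normalized* if it satisfies (A) with $U=B_3$ and $Y(u)\subset[0,1]^p$. For $1\le q\le\infty$ put

$$S(m,p,q)=\sup_{\text{normalized problems}}\ \inf_y\ \max_{1\le i\le p}\|\nabla y_i\|_{L^q(B_1)},$$

where $y$ ranges over the continuous efficient selections in $W^{1,1}(B_1;R^p)$. Appending objectives that are identically zero shows that $S$ is nondecreasing in $p$.

In all the examples below, $X(u)\subset[0,1]^p$ and $f_i(x,u)=1-x_i$. Efficient values then correspond to componentwise maximal points $x$. The examples force each $x_j$ to equal one at certain parameters, while keeping the average of all the $x_j$ small everywhere.

**Lemma 5.1.** Let $0<s\le1$, and let $A\subset B_s$ be a nonempty finite set whose points are at mutual distance at least $d>0$. Give each $a\in A$ a label $j(a)\in\{1,\dots,p\}$, and define

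$$X(u)=\Bigl\{x\in[0,1]^p:\sum_{i\ne j(a)}x_i\le b_a(u)\ \text{ for all }a\in A\Bigr\},\qquad b_a(u)=\frac{2\,(6s+|a|^2-2\langle a,u\rangle)}{d^2}.$$

This is a normalized linear problem. For $u\in B_3$:

1. every feasible $x$ satisfies $\sum_ix_i\le1+26s/d^2$;
2. if $|u-a|\le d/4$, every maximal $x\in X(u)$ satisfies $x_{j(a)}=1$.

*(Proof).* On $B_3$ we have $0\le b_a\le26s/d^2$. Hence $0\in X(u)$, and (1) holds.

If $|u-a|\le d/4$ and $a'\ne a$, then

$$b_{a'}(u)-b_a(u)=2\bigl(|u-a'|^2-|u-a|^2\bigr)/d^2\ge1 .$$

Take a feasible $x$ and replace $x_{j(a)}$ by $1$. The constraint indexed by $a$ is unchanged. The sum of all coordinates is now at most $1+b_a(u)\le b_{a'}(u)$, so the other constraints also hold. This proves (2). ∎

**Theorem 5.1.** Let $m\ge3$ and $2\le q<m$. There is $c=c(m,q)>0$ such that the following hold for all large $p$.

1. In some normalized linear problem, every continuous efficient selection in $W^{1,1}(B_1;R^p)$ has a component $y_j$ with
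$$\int_{B_1\cap\{|\nabla y_j|>c\,p^{1/2-1/m}\}}|\nabla y_j|^q\ \ge\ c\,p^{q/2-1}. \tag{5.1}$$
2. In some normalized linear problem, every efficient selection on $B_1$ has a component with Lipschitz constant at least $c\,p^{1-2/m}$.

*(Proof).* By appending zero objectives, it suffices to treat $p=k^m$ with $k$ large. Below, $c$ and $C$ denote positive constants depending only on $m$ and $q$. Let $E=(0,m^{-1/2})^m\subset B_1$.

(1) Divide $E$ into $N^m$ equal cubic cells, and each cell into $p$ cubes of side $d=m^{-1/2}/(Nk)$. Let $A$ be the set of centers of these small cubes. Use each label exactly once in each cell, and take $s=1$. Choose $N=\lfloor c_0k^{m/2-1}\rfloor$, with $c_0=c_0(m)$ so small that $1+26/d^2\le p/4$ for large $k$. Then

$$N\ge c\,p^{1/2-1/m},\qquad d^{-1}\ge c\,p^{1/2}.$$

Let $y$ be a selection as in the statement, put $x_j=1-y_j$, and fix a cell $K$. By Lemma 5.1(1), at least half of the functions $x_j$ have mean at most $1/2$ on $K$. Fix such an index $j$, and let $a\in K$ be the point labeled $j$.

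The pointwise Poincaré inequality on a cube [7, Lemma 7.16] says that, for almost every $u\in K$,

$$|x_j(u)-\operatorname{mean}_Kx_j|\le C\int_K|\nabla x_j(v)|\,|u-v|^{1-m}\,dv .$$

For $|u-a|\le d/4$ the left side is at least $1/2$, by Lemma 5.1(2). The points $v$ with $|\nabla x_j(v)|\le\lambda$ contribute at most $C\lambda/N$ to the right side. Choose $\lambda=cN$ so that this contribution is at most $1/4$.

Let $g$ equal $|\nabla x_j|$ on $K\cap\{|\nabla x_j|>\lambda\}$ and zero elsewhere. Averaging over $|u-a|\le d/4$ and applying Hölder's inequality, we get

$$\frac14\le C\int g(v)\,(d+|v-a|)^{1-m}\,dv\le C\,d^{1-m/q}\,\|g\|_{L^q}.$$

The last kernel belongs to $L^{q/(q-1)}(R^m)$ because $q<m$. Thus $\int g^q\ge c\,d^{m-q}$.

Sum over the cells and average over $j$. For some $j$,

$$\int_{E\cap\{|\nabla x_j|>\lambda\}}|\nabla x_j|^q\ge c\,N^md^{m-q}\ge c\,d^{-q}/p\ge c\,p^{q/2-1}.$$

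(2) Put $s=104\,m\,k^{2-m}$, which is at most one for large $k$. Divide $sE$ into $p$ cubes of side $d=s\,m^{-1/2}/k$, and give their centers distinct labels. Lemma 5.1(1) gives $\sum_jx_j(0)\le1+p/4\le p/2$, so $x_j(0)\le1/2$ for some $j$. At the center $a$ labeled $j$ we have $x_j(a)=1$ and $|a|<s$. The Lipschitz constant of $x_j$ is therefore at least $1/(2s)\ge c\,p^{1-2/m}$. ∎

**Remark 5.1.** The case $q=2$ of (5.1) shows that, for $m\ge3$, the squared gradients cannot even be made uniformly integrable. Hence there is no bound uniform in $p$ on $\int_{B_1}\Phi(|\nabla y_i|)$ for any $\Phi\ge0$ with $\Phi(t)/t^2\to\infty$ as $t\to\infty$.

For $m=2$ the counting above gives no growth, and we use a probabilistic construction instead. Call a continuous planar martingale $M$ *admissible* if $M_0$ is constant and $|M_t|^2-t$ is a martingale. The Burkholder–Davis–Gundy inequality gives

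$$\mathbb E\,(\operatorname{diam}M(I))^4\le C|I|^2 \tag{5.2}$$

for every bounded time interval $I$, with an absolute constant $C$. For Brownian motion the next lemma is Lévy's theorem. We include a proof of the version we need.

**Lemma 5.2.** If $M$ is admissible on $[0,T]$, then $M([0,T])$ has area zero almost surely.

*(Proof).* The quadratic variation matrix of $M$ has trace $t$, so it is absolutely continuous. By the representation theorem [8, Theorem 3.4.2], on an extension of the probability space we can write $M_t=M_0+\int_0^t\sigma_s\,d\beta_s$. Here $\beta$ is a planar Brownian motion, and $\sigma$ is a progressively measurable matrix process of Hilbert–Schmidt norm one. Put

$$e_\delta(t)=\sup_{t-\delta\le s\le t}\bigl|M_s-M_{t-\delta}-\sigma_{t-\delta}(\beta_s-\beta_{t-\delta})\bigr| .$$

Doob's inequality and the continuity of translations in $L^2$ give

$$\frac1\delta\,\mathbb E\int_\delta^Te_\delta(t)^2\,dt\le4\sup_{0\le s\le\delta}\mathbb E\int_0^{T-s}\|\sigma_{t+s}-\sigma_t\|^2\,dt\to0\qquad(\delta\to0).$$

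Choose $\delta_k\downarrow0$ such that, almost surely, $e_{\delta_k}(t)^2/\delta_k\to0$ for almost every $t$.

For fixed $t>0$ and $\varepsilon>0$, the events $\operatorname{diam}\beta([t-\delta_k,t])\le\varepsilon\sqrt{\delta_k}$ all have the same positive probability. They therefore occur infinitely often with positive probability. By Blumenthal's zero-one law for $s\mapsto\beta_{t-s}-\beta_t$, that probability is one. Since

$$\operatorname{diam}M([t-\delta,t])\le\operatorname{diam}\beta([t-\delta,t])+2e_\delta(t),$$

Fubini's theorem shows that, almost surely,

$$\liminf_{k\to\infty}\ \bigl(\operatorname{diam}M([t-\delta_k,t])\bigr)^2/\delta_k=0\quad\text{for almost every }t. \tag{5.3}$$

Next, divide $[0,T]$ into $l$ equal intervals $I$, and put $V_l=\sum_I(\operatorname{diam}M(I))^4/|I|$. By (5.2) and Fatou's lemma, $V=\liminf_lV_l$ is finite almost surely.

Fix a path satisfying (5.3) and $V<\infty$, and let $\varepsilon>0$. Vitali's covering theorem gives finitely many disjoint intervals $J\subset[0,T]$ with $(\operatorname{diam}M(J))^2\le\varepsilon|J|$, whose complement in $[0,T]$ has measure at most $\varepsilon$. For large $l$, the intervals $I$ meeting this complement have total length at most $2\varepsilon$. By the Cauchy–Schwarz inequality, the sum of $(\operatorname{diam}M(I))^2$ over them is at most $(2\varepsilon V_l)^{1/2}$. Hence

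$$\operatorname{area}M([0,T])\le\pi\bigl(\varepsilon T+(2\varepsilon V)^{1/2}\bigr).$$

Let $\varepsilon\to0$. ∎

**Theorem 5.2.** For every $q>2$, $S(2,p,q)\to\infty$ as $p\to\infty$.

*(Proof).* a) *The problems.* Let $a^1,\dots,a^{p}$, with $p=p_k$, be the points of $k^{-1}\mathbb Z^2$ in $B_1$. For $u\in B_3$, let $X_k(u)$ be the closure of the set of $x\in[0,1]^p$ for which some admissible martingale starting at $u$ satisfies

$$\mathbb P(M\text{ visits }a^j\text{ before leaving }B_3)\ge x_j\qquad(j=1,\dots,p).$$

The probability space may depend on $x$.

The graph of $X_k$ is convex. Indeed, from $\alpha u^1+(1-\alpha)u^2$, run a one-dimensional Brownian motion along $[u^1,u^2]$ until it reaches an endpoint. That endpoint is $u^1$ with probability $\alpha$. Then continue with the martingale chosen for that endpoint. If $u^1=u^2$, choose between the two martingales by an initial coin toss. Taking closures of the values preserves the resulting convexity relation.

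Thus $X_k$ defines a normalized problem. A martingale starting at $a^j$ visits $a^j$ at time zero, so every maximal point of $X_k(a^j)$ has $x_j=1$.

b) *The averages are small.* We claim that

$$\gamma_k:=\sup\Bigl\{\frac1{p_k}\sum_jx_j:\ u\in B_3,\ x\in X_k(u)\Bigr\}\to0. \tag{5.4}$$

Otherwise, along a subsequence, there are admissible martingales $M^k$ that visit an expected proportion at least $c>0$ of the points before leaving $B_3$. By optional stopping, the exit times have expectation at most $9$. Take $T=18/c$. By Markov's inequality, the expected proportion of the points lying in $M^k([0,T])$ is at least $c/2$.

By (5.2), the laws of $M^k$ on $C([0,T];R^2)$ are tight. After passing to a subsequence and using Skorokhod's representation, we may assume that $M^k\to M$ uniformly, almost surely. The fourth moments are bounded, so both martingale identities pass to the limit. Hence $M$ is admissible for its own filtration.

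The number of grid points in $M^k([0,T])$, divided by $k^2$, is at most the area of the $1/k$-neighborhood of that set. The upper limit of these areas is at most the area of the compact set $M([0,T])$, which is zero by Lemma 5.2. Since $p_k/k^2\to\pi$, the proportions tend to zero almost surely. Bounded convergence gives a contradiction, proving (5.4).

c) *The gradients are large.* Fix $L$. Suppose that the $k$th problem has a continuous efficient selection with $\|\nabla x_j\|_{L^q(B_1)}\le L$ for all $j$. Since $x_j(a^j)=1$, Morrey's inequality gives $s\in(0,1)$, depending only on $L$ and $q$, such that $x_j(0)\ge1/2$ whenever $|a^j|<s$. The proportion of such indices tends to $s^2$. For large $k$ this contradicts (5.4). Hence $S(2,p_k,q)\ge L$ for large $k$, and monotonicity in $p$ completes the proof. ∎

Combining these results determines all exponents for which the scalar a priori estimate survives.

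**Theorem 5.3.** Let $m\ge1$ and $1\le q\le\infty$. Then

$$\sup_pS(m,p,q)<\infty\quad\text{if and only if}\quad q\le2\ \text{ or }\ m=1 .$$

*(Proof).* Apply (1.2) with $\Omega=B_{5/2}$ and $\varphi(u)=\min\{1,(2-|u|)^+\}$. This gives $S(m,p,2)^2\le\operatorname{vol}(B_2)$. Hölder's inequality covers $q<2$.

If $m=1$, the functions in (4.2) are convex. A convex function with oscillation $R$ on $(-2,2)$ is $R$-Lipschitz on $(-1,1)$. In the notation of that proof, each $y_i$ is therefore $(1+2\delta N)$-Lipschitz on $(-1,1)$. Hence $S(1,p,\infty)\le1$, which covers all $q$.

For $q>2$, unboundedness follows from Theorem 5.2 if $m=2$. If $m\ge3$, it follows from Theorem 5.1(1) for $2<q<m$, and then from Hölder's inequality for larger $q$. ∎

## 6. Conclusion

Under joint convexity, closedness of the upper images and existence of efficient points, the perturbation map has continuous selections that are subharmonic for any dilation of the ordering cone, on every bounded open set with closure in $U$. For the componentwise order this bounds the mean-square sensitivity of each objective by its own range, however many objectives there are. With two or more parameters, no higher power admits such a bound. The results concern efficient values, and no regularity of the decisions that attain them is asserted. We have not determined the exact growth of $S(m,p,q)$ for $m\ge2$ and $q>2$.

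## References

[1] D.T.V. An and L.T. Tung, "Sensitivity analysis in parametric convex vector optimization", arXiv:2306.06947 (2023).

[2] N.X.D. Bao and T.H. Cao, "Second-order sensitivity of efficient solution maps in parametric vector optimization with set constraints", arXiv:2606.28965 (2026).

[3] E.M. Bednarczuk, "Hölder-like properties of minimal points in vector optimization", *Control and Cybernetics*, Vol. 31, No. 3 (2002).

[4] J. Bourgain, H. Brezis and P. Mironescu, "Another look at Sobolev spaces", in *Optimal Control and Partial Differential Equations*, IOS Press, Amsterdam, pp. 439–455 (2001).

[5] D. Cioranescu and F. Murat, "Un terme étrange venu d'ailleurs", in *Nonlinear Partial Differential Equations and Their Applications, Collège de France Seminar*, Vol. II, Pitman, Boston (1982).

[6] P.G. Georgiev, "Parametric Borwein–Preiss variational principle and applications", *Proceedings of the American Mathematical Society*, Vol. 133, pp. 3211–3225 (2005).

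[7] D. Gilbarg and N.S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, Berlin (1983).

[8] I. Karatzas and S.E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed., Springer, New York (1991).

[9] E.H. Lieb and M. Loss, *Analysis*, 2nd ed., American Mathematical Society, Providence (2001).

[10] D.T. Luc, "Structure of the efficient point set", *Proceedings of the American Mathematical Society*, Vol. 95, pp. 433–440 (1985).

[11] A. Merlo and C. Wilson, "A stochastic model of sequential bargaining with complete information", *Econometrica*, Vol. 63, pp. 371–399 (1995).

[12] B. Peleg, "Topological properties of the efficient point set", *Proceedings of the American Mathematical Society*, Vol. 35, pp. 531–536 (1972).

[13] D.S. Shi, "Sensitivity analysis in convex vector optimization", *Journal of Optimization Theory and Applications*, Vol. 77, pp. 145–159 (1993).

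[14] T. Tanino, "Stability and sensitivity analysis in convex vector optimization", Working Paper WP-86-15, International Institute for Applied Systems Analysis, Laxenburg (1986).
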